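# CONJUGATE DECOMPOSITION ON ALL SUBCONES OF A CONE IN A BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Han and Mangasarian showed that every vector of $\mathbb R^n$ has a conjugate decomposition with respect to a matrix $A$ and a closed convex cone $K$ on which $A$ is positive definite. Their hypothesis, and hence their conclusion, passes to all closed convex subcones of $K$. We determine exactly when this conclusion holds for a bounded operator $A$ from an arbitrary real Banach space to its dual. If the symmetric part of $A$ does not map $K$ into a line, every vector decomposes with respect to every closed convex subcone of $K$ if and only if $\{x\in K\mid\langle Ax,x\rangle\le1\}$ is weakly compact. The remaining case is also settled. When this set is weakly compact, all decompositions with respect to $K$ are unique if and only if $A$ is positive definite on the linear hull of $K$. In $\mathbb R^n$ we characterize uniqueness with no hypothesis on $A$. We also extend Han and Mangasarian's characterization of positive definite matrices to Hilbert space with no compactness assumption.

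---

Let $X$ be a real Banach space and $A:X\to X^*$ a bounded linear operator. Put
$$[x,y]:=\langle Ax,y\rangle+\langle Ay,x\rangle,\qquad Mx:=[x,\cdot\,],\qquad Q(x):=[x,x],$$
so that $M=A+A^T$ in $\mathbb R^n$. A closed convex cone $C\subset X$ has the conjugate cone $C^A:=\{y\mid [y,c]\le0\ \ \forall c\in C\}$. A *conjugate decomposition* of $a\in X$ with respect to $A$ and $C$ is a representation $a=x+y$ with $x\in C$, $y\in C^A$ and $[x,y]=0$. Equivalently, it is a solution $x$ of
$$x\in C,\qquad [x-a,c]\ge0\quad\forall c\in C,\qquad [x-a,x]=0.\tag{1}$$
We call $A$ *positive definite* on a cone if $Q(x)>0$ for its nonzero elements, and *coercive* on it if $Q(x)\ge\alpha\|x\|^2$ there for some $\alpha>0$.

Moreau [11] proved existence and uniqueness when $A$ is the identity of a Hilbert space. Han and Mangasarian [8] proved existence in $\mathbb R^n$ when $A$ is positive definite on a closed convex cone $K$, and uniqueness when $A$ is positive definite on the linear hull $K-K$. Semidefinite versions are in [9]. Their hypothesis is inherited by subcones, so their theorem shows that the pair $(A,K)$ is *completely decomposing*: every vector has a conjugate decomposition with respect to $A$ and every closed convex cone $C\subset K$. This name is modelled on Cottle's completely-Q matrices [2].

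Later work gives sufficient conditions in Hilbert space and two kinds of converse. Gowda [5] carried results of [9] to Hilbert space under additional hypotheses. Gowda and Seidman [7] obtained existence theorems there for complementarity problems with a weakly lower semicontinuous quadratic form. For the orthant of $\mathbb R^n$, Gowda [6] proved that a symmetric copositive Q-matrix is strictly copositive. The closest converse to ours is due to Ernst and Théra [4]: the variational inequalities of a bounded linear operator on a Hilbert space are solvable on all nonempty bounded closed convex sets if and only if the operator is pseudo-monotone in the sense of Brezis.

The sets in [4] range over the whole space, so that criterion does not decide what happens inside a given cone. For example, the form $\sum_k(x_{2k-1}^2+4x_{2k-1}x_{2k}+x_{2k}^2)$ on $\ell^2$ has the eigenvalue $-1$ with infinite multiplicity, so its operator is not pseudo-monotone. Yet it satisfies the hypothesis of Theorem 1(i) on the nonnegative cone.

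Our aim is to characterize all completely decomposing pairs. We assume no reflexivity of $X$, no interior points of $K$ and no sign condition on $A$. The existence proof is the usual minimization argument. The principal new assertion is the converse (ii). It requires subcones on which $Q(\cdot-a)$ has no stationary point at all, which for an indefinite form is more than having no minimum.

**Theorem 1** Let $K$ be a closed convex cone in a real Banach space $X$, let $A:X\to X^*$ be bounded and linear, and let $S:=\{x\in K\mid Q(x)\le1\}$.

(i) If $S$ is weakly compact, then $(A,K)$ is completely decomposing. In this case the decomposition with respect to $K$ is unique for every vector if and only if $A$ is positive definite on $K-K$.

(ii) If $(A,K)$ is completely decomposing and $MK$ is not contained in a line, then $S$ is weakly compact.

(iii) If $MK$ is contained in a line, then $(A,K)$ is completely decomposing if and only if
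$$Q(x)>0\quad\text{whenever } x\in K\text{ and }Mx\ne0.\tag{2}$$

**Proof** Besides the uniform boundedness principle, we use the following standard facts.

- A subset of a Banach space is weakly compact if and only if it is weakly sequentially compact (Eberlein–Šmulian [3, V.6]).
- A bounded closed convex set is weakly compact if and only if every decreasing sequence of its nonempty closed convex subsets has nonempty intersection (Šmulian [3, V.6]).
- A weakly null sequence of unit vectors has a subsequence which is a Schauder basis of its closed linear span (Bessaga–Pełczyński [1, Chapter 1]).
- The cone generated by a nonempty bounded closed convex set not containing $0$ is closed and convex.

*(Existence)* Let $S$ be weakly compact. Since $S$ is bounded, homogeneity shows that $A$ is coercive on $K$. The nonempty sublevel sets of $Q$ on $K$ are multiples of $S$, so $Q$ is weakly lower semicontinuous on $K$.

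Let $C\subset K$ be a closed convex cone and put $f(x):=Q(x)-2[a,x]=Q(x-a)-Q(a)$. The set $\{x\in C\mid f(x)\le0\}$ is nonempty, bounded and weakly closed, and it lies in a multiple of $S$. Hence $f$ attains its minimum on $C$. The first order condition at a minimizer is (1).

*(Uniqueness)* As in [8], two solutions $x,x'$ of (1) satisfy
$$Q(x-x')=-[x-a,x']-[x'-a,x]\le0.$$
This gives uniqueness when $A$ is positive definite on $K-K$.

Conversely, suppose that decompositions with respect to $K$ are unique, and let $a\in K$. Then $x=a$ solves (1) for $C=K$. The function $Q(\cdot-a)$ has a minimizer on $K$, and every minimizer solves (1). So $a$ is the only minimizer, and $Q(x-a)>0$ for all $x\in K\setminus\{a\}$. This proves (i).

*(Rays and the exceptional case)* Let $(A,K)$ be completely decomposing, and let $x\in K$ have $Mx\ne0$. Choose $a$ with $[a,x]=1$. A solution $tx$ of (1) on the ray through $x$ satisfies $tQ(x)\ge1$. Thus (2) holds, whatever $MK$ is.

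Now suppose that (2) holds and that $MK$ lies in a line. If $MK=\{0\}$, then $0$ always solves (1). Otherwise take $p\in K$ with $Q(p)=1$. For $x\in K$ we have $Mx=[p,x]Mp$, so $f(x)=[p,x]^2-2[a,p][p,x]$. The image of $C$ under $[p,\cdot\,]$ is a cone in $\mathbb R$ and is therefore closed. Hence $f$ attains its minimum on $C$. This proves (iii).

*(Necessity)* Assume the hypotheses of (ii). By (2), $Q\ge0$ on $K$. Choose $p,r\in K$ with $Mp,Mr$ linearly independent and $Q(p)=1$. For Steps 1 and 2, fix $a\in X$ with
$$[a,p]=1,\qquad [a,r]=-\kappa,\qquad\text{where }\kappa:=2|[p,r]|+10 .$$

*Step 1. There is $\delta>0$ such that $\|Mx\|\ge\delta\|x\|$ on $K$.*

Otherwise $K$ contains an unbounded sequence $\xi_n$ with $M\xi_n\to0$. By uniform boundedness we may pass to a subsequence and find $h\in X^*$ with $0<h(\xi_n)\to\infty$. The numbers $\varepsilon_n:=(\|M\xi_n\|+1/h(\xi_n))^{1/2}$ satisfy
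$$\varepsilon_n\to0,\qquad\|M\xi_n\|=o(\varepsilon_n),\qquad\varepsilon_nh(\xi_n)\to\infty .$$
Put $t(x):=[a,x]$ and $\tau(x):=[p-a,x]$, and let
$$C:=\{x\mid t(x),\tau(x),h(x)\ge0,\ \ t(x)^2\le\tau(x)h(x),\ \ x-t(x)p\in K\}.$$
This is a closed convex cone in $K$. For $c_n:=p+\varepsilon_nr+\xi_n$ we have
$$t(c_n)=1-\kappa\varepsilon_n+o(\varepsilon_n),\qquad \tau(c_n)=([p,r]+\kappa)\varepsilon_n+o(\varepsilon_n),\qquad h(c_n)=h(\xi_n)+O(1).$$
Hence $c_n\in C$ for large $n$.

Let $x$ solve (1). Since $Mc_n\to Mp$, we have $[x-a,p]\ge0$. The vector $d:=x-t(x)p$ lies in $K$ and satisfies $[a,d]=0$ and $[p,d]=\tau(x)$. Therefore
$$0\ge-t(x)[x-a,p]=[x-a,d]=t(x)\tau(x)+Q(d)\ge t(x)\tau(x)\ge 0.$$
Together with $t(x)^2\le\tau(x)h(x)$, this gives $t(x)=0$. Then $Q(x)=[a,x]=0$, so $Mx=0$ by (2). Thus $[x-a,p]=-1$, a contradiction.

*Step 2. The set $\{x\in K\mid\|x\|\le1\}$ is weakly compact.*

Otherwise it contains nonempty closed convex sets $F_1\supset F_2\supset\cdots$ with empty intersection. Choose $x_n\in F_n$. This relation survives passage to subsequences, so by a diagonal argument we may assume the following:

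- $\Lambda(v):=\lim_n[v,x_n]$ exists for all $v$ in the linear span of $p,r,a,x_1,x_2,\dots$;
- $\theta:=\lim_m\Lambda(x_m)$ exists;
- $|[x_m,x_n]-\Lambda(x_m)|\le1/n$ for $m<n$.

By symmetry, $[x_m,x_n]\to\theta$ as $m,n\to\infty$ with $m\ne n$.

Put $y_n:=(x_{n+1}+\dots+x_{2n})/n\in F_n$. The number $[y_m,y_n]$ is an average of $mn$ uniformly bounded terms $[x_i,x_j]$, of which at most $\min(m,n)$ have $i=j$. So $[y_m,y_n]\to\theta$ as $m,n\to\infty$, now with $m=n$ allowed. Also $\Lambda(y_m)\to\theta$. With $Y:=\{p,r,a,y_1,y_2,\dots\}$, we have $[v,y_n]\to\Lambda(v)$ for each fixed $v\in Y$. These three limits give
$$\varepsilon_n:=\frac1n+\sup_{v\in Y}\big|[v,y_n]-\Lambda(v)\big|\longrightarrow0 .$$

Let $G$ be the closed convex hull of the points $(y_n,\varepsilon_n)$ in $X\times\mathbb R$. Every $(y,\tau)\in G$ has $\tau>0$. Indeed, if convex combinations of these points converge to $(y,0)$, the weight of each fixed point tends to zero. Then $y$ belongs to every $F_k$, which is impossible.

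Every $(y,\tau)\in G$ also satisfies $|[v,y]-\Lambda(v)|\le\tau$ for $v\in Y$, because this condition is closed and convex. Hence
$$|[v,y-y_n]|\le\tau+\varepsilon_n\tag{3}$$
for all $v$ in the closed convex hull of $Y$, and in particular for $v=p,r,a,y$.

For $\eta>0$, the set $B:=\{p+\eta(y+\tau r)\mid(y,\tau)\in G\}$ is a bounded convex subset of $K$. It is closed because $G$ is closed and $\tau$ is bounded on $G$. Take $\eta\le1$ so small that $\eta\tau\le1$ on $G$ and
$$0<[a,b]\le2Q(b),\qquad|[b,r]|\le|[p,r]|+1\qquad\forall b\in B .$$

Let $x$ solve (1) on the cone generated by $B$. Since $[a,\cdot\,]>0$ on $B$, we have $x\neq0$. Thus $x=tb$ with $b=p+\eta(y+\tau r)\in B$ and $0<t=[a,b]/Q(b)\le2$. It follows that $[x-a,r]=t[b,r]+\kappa\ge8$. Moreover, $x-a$ is a combination of $p,y,r,a$ whose coefficients have absolute sum at most $7$.

Test (1) with $c=p+\eta(y_n+\varepsilon_nr)$, and use $[x-a,b]=0$ and (3). For large $n$ we obtain
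$$0\ge[x-a,y-y_n]+(\tau-\varepsilon_n)[x-a,r]\ge-7(\tau+\varepsilon_n)+8(\tau-\varepsilon_n).$$
In the limit $\tau\le0$, a contradiction.

*Step 3. A convex set of nonnegative sequences with no stationary point.*

This step does not involve $A$ or $K$. It uses a path that escapes through infinitely many coordinates, a device familiar from fixed point theory [10]. Here the whole convex hull of the path has to be controlled.

Let $e_0,e_1,\dots$ be the unit vectors of $\ell^1$, and write $(u,v):=\sum u_kv_k$. Define $\beta$ on the compact interval $[1,\infty]$ by
$$\beta(n+\tau):=\cos\frac{\pi\tau}2\,e_n+\sin\frac{\pi\tau}2\,e_{n+1}\quad(n\ge1,\ 0\le\tau\le1),\qquad\beta(\infty):=0 .$$
Put
$$w(s):=11-1/s,\qquad\gamma(s):=(18-w(s))\,e_0+w(s)\beta(s).$$
Then $\gamma(s)\ge0$ and $\|\gamma(s)\|_1\le24$. For each sequence $v$ tending to zero, the function $s\mapsto(v,\gamma(s))$ is continuous on $[1,\infty]$.

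Let $D$ be the convex set of coordinatewise integrals $\int\gamma\,d\mu$, where $\mu$ ranges over the Borel probability measures on $[1,\infty]$. We claim that
$$\text{for every }u\in D\text{ there is }v\in D\text{ with }(u,v)>(u,u).\tag{4}$$

We first record the signs of the one-sided derivatives $\beta'_\pm$. Let $n\le s<n+1$. The number $\frac2\pi(\beta_+'(s),\beta(t))$ equals
$$\sin\frac{\pi(t-s)}2\quad(s\le t\le n+1),\qquad \cos\frac{\pi(s-n)}2\cos\frac{\pi(t-n-1)}2\quad(n+1\le t< n+2).$$
For $t\ge n+2$ it vanishes, and so does $(\beta(s),\beta(t))$. This computation and its mirror image give
$$(\beta'_+(s),\beta(t))\ge0\quad(t\ge s),\qquad(\beta'_-(s),\beta(t))\le0\quad(t\le s,\ s>1).\tag{5}$$
In either case, equality with $t\ne s$ forces $(\beta(s),\beta(t))=0$.

Suppose that (4) fails at $u=\int\gamma\,d\mu$. Then $(u,\gamma(s))\le(u,u)$ for all $s$. The left side is continuous and has $\mu$-integral $(u,u)$, so equality holds on the support of $\mu$. Put
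$$\sigma:=u_0\in[7,8],\qquad\lambda:=(u,u)-18\sigma,\qquad\zeta(s):=(u,\beta(s))=\int w(t)(\beta(s),\beta(t))\,d\mu(t).$$
Since $(u,\gamma(s))=18\sigma+w(s)(\zeta(s)-\sigma)$, we have
$$\zeta(s)\le\sigma+\lambda/w(s),\quad\text{with equality on the support of }\mu .\tag{6}$$
The point $\infty$ is not in the support, because $(u,\gamma(\infty))=7\sigma<8\sigma\le(u,\gamma(1))$. So the support has a least element $s_1$ and a finite greatest element $s_2$.

Take right derivatives at $s_1$. By (5) and (6),
$$0\le\int w(t)(\beta'_+(s_1),\beta(t))\,d\mu(t)=\zeta'_+(s_1)\le-\lambda\,w'(s_1)/w(s_1)^2 .$$
Since $w'>0$, we get $\lambda\le0$, and hence $\zeta(s_1)\le8$. A unit mass at $s_1$ would give $\zeta(s_1)=w(s_1)\ge10$. Therefore $s_2>s_1$, and we may take left derivatives at $s_2$:
$$0\ge\int w(t)(\beta'_-(s_2),\beta(t))\,d\mu(t)=\zeta'_-(s_2)\ge-\lambda\,w'(s_2)/w(s_2)^2 .$$
Hence $\lambda=0$ and both integrals vanish. By the equality case of (5), $(\beta(s_i),\beta(t))=0$ for $\mu$-almost every $t\ne s_i$. Consequently
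$$\sigma=\zeta(s_i)=w(s_i)\,\mu(\{s_i\}),\qquad i=1,2.$$
So each of the distinct points $s_1,s_2$ carries mass at least $7/11$. This is impossible, and (4) follows.

*Step 4. $Q$ is weakly sequentially lower semicontinuous on $K$.*

Otherwise there are $x_n\in K$ converging weakly to some $x_0\in K$, with $Q(x_n)\to Q(x_0)-2\rho$ and $\rho>0$. Then $Q(x_0)>0$. The sequence $z_n:=x_n-x_0$ is weakly null, and $Q(z_n)\to-2\rho$. Choose $\eta>0$ so small that
$$q:=x_0+\eta\sum_{n\ge1}2^{-n}x_n\in K$$
satisfies $Q(q)>0$. Note that $q+z_n\in K$ for all $n$.

Let $V$ be the algebraic linear span of $x_0,x_1,\dots$. Every $x_n$ occurs in $q$ with a positive coefficient, so for each $v\in V$ we have $q\pm\varepsilon v\in K$ when $\varepsilon$ is small. By convexity, each finite-dimensional subspace of $V$ has a neighbourhood of $0$ whose translate by $q$ lies in $K$.

We construct vectors $v_0,v_1,\dots$ in $V$ and increasing indices $n_k$ such that
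$$2q+v_k\in K,\qquad[q,v_k]=0,\qquad[v_j,v_k]=0\ \ (j<k),\qquad Q(v_k)\le-\rho,\qquad\|v_k-z_{n_k}\|\le2^{-k}.$$
Given $v_0,\dots,v_{k-1}$, define $T:V\to\mathbb R^{k+1}$ by $Tv:=([q,v],[v_0,v],\dots,[v_{k-1},v])$. Let $R:T(V)\to V$ be a linear right inverse. Since $Tz_n\to0$, the vectors $RTz_n$ tend to $0$ within a fixed finite-dimensional subspace of $V$. So $q-RTz_n\in K$ for large $n$. The vector $v_k:=z_n-RTz_n$ then has all the required properties when $n=n_k$ is large enough.

The sequence $v_k$ is weakly null. After multiplying each $v_k$ by a factor in $(0,1]$, we may assume that $Q(v_k)=-\rho$. This preserves weak nullity, the orthogonality relations and the inclusion $2q+v_k\in K$.

Put $Uu:=\sum_ku_kv_k$ for $u\in\ell^1$, and let
$$a:=48q,\qquad B:=a+U(D).$$
Elements of $D$ are nonnegative with sum at most $24$, so $B\subset K$. For $h\in X^*$ the sequence $(h(v_k))$ tends to zero. Hence the map $\mu\mapsto U\int\gamma\,d\mu$ is continuous from the weak* compact set of probability measures into the weak topology of $X$. So $B$ is weakly compact and convex. Also $[a,b]=Q(a)>0$ on $B$, so $0\notin B$.

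A solution of (1) on the cone generated by $B$ is therefore nonzero, and has the form $x=t(a+Uu)$ with $t>0$ and $u\in D$. For all $v\in D$,
$$0\le[x-a,\,a+Uv]=(t-1)Q(a)-t\rho\,(u,v),$$
with equality at $v=u$. This contradicts (4).

*Step 5. $A$ is coercive on $K$.*

Otherwise there are unit vectors $x_n\in K$ with $Q(x_n)\to0$. By Step 2 we may assume that they converge weakly to some $z\in K$. Step 4 gives $Q(z)=0$, so $Mz=0$ by (2), and $z=0$ by Step 1.

Passing to subsequences, we may assume that $(x_n)$ is a Schauder basis of its closed span $E$ and that $|[x_m,x_n]|\le2^{-m-n}$ for $m\ne n$. Put $\theta_n:=Q(x_n)+2^{-n}$. Every $x=\sum t_mx_m\in E$ has bounded coefficients and satisfies
$$|[x,x_n]|\le\theta_n\sup_m|t_m|.$$
By Step 1, $\|Mx_n\|/\theta_n\to\infty$. Uniform boundedness, with a change of sign if necessary, gives $a\in X$ with $\sup_n[a,x_n]/\theta_n=+\infty$. But a solution $x$ of (1) on $C=K\cap E$ satisfies $[a,x_n]\le[x,x_n]$ for all $n$, a contradiction.

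By Step 5, $S$ is bounded. By Steps 2 and 4 it is weakly sequentially compact, and hence weakly compact. This proves (ii). $\Box$

The subcones cannot be omitted from (ii). For $K=\mathbb R^2$ and a nonsingular indefinite $M$, every vector decomposes uniquely with respect to $K$, although $S$ is unbounded. In $\mathbb R^n$, however, Theorem 1 leads to a complete description of uniqueness for a single cone. For polyhedral cones a criterion of this kind is due to Robinson [13].

**Theorem 2** Let $A$ be any real $n\times n$ matrix and $K$ any closed convex cone in $\mathbb R^n$. Let $L:=K\cap(-K)$ and $N:=\{v\in K-K\mid[v,l]=0\ \ \forall l\in L\}$. The following are equivalent.

(a) No vector has more than one conjugate decomposition with respect to $A$ and $K$.

(b) Every vector has exactly one.

(c) $A$ is positive definite on $N$.

**Proof** *(Reduction)* Suppose that $L\cap N=\{0\}$, so that $[\cdot,\cdot]$ is nondegenerate on $L$. Then $K-K=L\oplus N$ and $K=L\oplus K'$, where the cone $K':=K\cap N$ is pointed and spans $N$.

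A vector $l+x'$ with $l\in L$ and $x'\in K'$ solves (1) for $K$ exactly when $[l-a,\cdot\,]$ vanishes on $L$ and $x'$ solves (1) for $K'$. The first condition has exactly one solution $l$. So the decompositions of $a$ with respect to $K$ and to $K'$ correspond bijectively.

*(Sufficiency)* Since $Q$ vanishes on $L\cap N$, condition (c) implies $L\cap N=\{0\}$. Theorem 1(i) applied to $K'$ gives (b), and (b) implies (a).

*(Necessity)* Assume (a). If $x,x'\in K$ and $Mx=Mx'$, then both solve (1) with $a=x$. So $M$ is injective on $K-K$, and every linear functional on $K-K$ has the form $[a,\cdot\,]$. Since $K/L$ is a closed pointed cone, we can choose $a$ so that $\varphi:=-[a,\cdot\,]$ vanishes on $L$ and is positive on $K\setminus L$.

Let $l\in L\cap N$. The functional $\varphi+\varepsilon[l,\cdot\,]$ vanishes on $L$. For small $\varepsilon>0$ it is nonnegative on $K$, by compactness of the unit sphere of $(K-K)/L$. Both $0$ and $\varepsilon l$ then solve (1), so $l=0$ and the reduction applies.

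If $K'=\{0\}$, then (c) is trivial. Otherwise let $x$ minimize $Q$ on the compact set $\{c\in K'\mid\varphi(c)=1\}$, and put $m:=Q(x)$. Then $[x,c]\ge m\varphi(c)$ on $K'$, with equality at $c=x$. Hence $x$ solves (1) for $K'$ and the vector $-ma$. If $m\le0$, then so does $0$, contrary to (a). Thus $A$ is positive definite on $K'$, and Theorem 1(i) gives (c). $\Box$

In $\mathbb R^n$, the set $S$ is compact exactly when $A$ is positive definite on $K$. Theorem 1 therefore contains Theorem 1 of [8], together with the following converse.

**Corollary 3** Let $A$ be a real $n\times n$ matrix and $K\subset\mathbb R^n$ a closed convex cone such that $(A+A^T)K$ is not contained in a line. Then $(A,K)$ is completely decomposing if and only if $A$ is positive definite on $K$.

It is remarked in [8] that the results there extend to Hilbert space. The next corollary, a conic counterpart of [4], shows that the existence theorem then needs a further hypothesis, even when positive definiteness is strengthened to coercivity.

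**Corollary 4** Let $A$ be a bounded operator on a real Hilbert space with $Q(p)>0$ for some $p$, and let $M=M_+-M_-$ be the splitting of $M$ into its positive and negative parts. Every vector has a conjugate decomposition with respect to every closed convex cone on which $A$ is coercive if and only if $M_-$ is compact.

**Proof** If $M_-$ is compact, then $Q$ is weakly sequentially lower semicontinuous. So $S$ is weakly compact whenever $A$ is coercive on $K$, and Theorem 1(i) applies.

If $M_-$ is not compact, there are $\rho>0$ and an orthonormal sequence $z_n$ with $Q(z_n)\le-\rho$. For small $\varepsilon>0$, $A$ is coercive on the cone $K$ generated by the closed ball of radius $\varepsilon$ about $p$. The set $MK$ spans the infinite-dimensional range of $M$. The sequence $p+\varepsilon z_n$ shows that $Q$ is not weakly lower semicontinuous on $K$, so $S$ is not weakly compact. By Theorem 1(ii), decomposition fails on some closed convex subcone of $K$, and $A$ is coercive on that subcone. $\Box$

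Han and Mangasarian deduced their characterization of positive definite matrices [8, Theorem 2] from the decomposition. Corollary 4 rules out that proof in a general Hilbert space. The characterization itself remains true with no compactness or semicontinuity assumption (compare [5]), as a separation argument shows.

**Theorem 5** Let $A$ be a bounded operator on a real Hilbert space $H$, and let $K\subset H$ be a closed convex cone with polar $K^0$. Then $A$ is coercive on $H$ if and only if $A$ is positive definite on $K$ and $A+A^*$ has a bounded inverse which is positive semidefinite on $K^0$.

**Proof** Necessity is clear. For sufficiency, note that $K^A=M^{-1}K^0$, so $Q\ge0$ on $K^A$. By the bipolar theorem,
$$[x,\cdot\,]\le0\text{ on }K^A\quad\Longrightarrow\quad x\in K.\tag{7}$$
Let $H=H_+\oplus H_-$ be the splitting into the positive and negative spectral subspaces of $M$. Suppose that there is $v\in H_-$ with $Q(v)=-1$. The set $G:=\{v+u\mid u\in H_+,\ Q(u)\le1\}$ is convex and weakly compact.

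If $G$ were disjoint from $K^A$, separation and the invertibility of $M$ would give a functional $[x,\cdot\,]$ that is nonpositive on $K^A$ and has a positive minimum on $G$. By (7), $x\in K$, so $Q(x)\ge0$. Writing $x=x_++x_-$ and using the Cauchy–Schwarz inequality on $H_\pm$, we would get
$$0<\min_G\,[x,\cdot\,]=[x_-,v]-Q(x_+)^{1/2}\le(-Q(x_-))^{1/2}-Q(x_+)^{1/2}\le0 .$$

Hence there is $y\in G\cap K^A$. It is nonzero and has $Q(y)\le0$, so it minimizes $Q$ on $K^A$ with value $0$. Thus $[y,\cdot\,]\ge0$ on $K^A$, and $-y\in K$ by (7). This contradicts positive definiteness on $K$. So $H_-=\{0\}$, and the invertible operator $M$ is coercive. $\Box$

Theorem 1 does not characterize existence for a single fixed cone. For the orthant, that question includes the recognition of nonsingular symmetric Q-matrices. We also leave open whether, in infinite dimensions, the uniqueness criterion of Theorem 1(i) holds when weak compactness of $S$ is replaced by coercivity on $K$.
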